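# The Price of Safety Barrier Certificates for Heterogeneous Multi-Robot Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety barrier certificates confine a team of acceleration-limited robots to states in which every pair could brake before colliding. This paper determines how much time that restriction can cost. We consider double integrators that move from rest to rest in the obstacle-free plane, with starts, and likewise goals, spaced at least $1+\varepsilon$ times the safety distance apart. Let $\kappa$ be the ratio of the largest to the smallest acceleration limit. For any number of robots, the fastest certified motion takes at most $C_\varepsilon\kappa^{1/4}$ times as long as the fastest collision-free motion, and some tasks require a factor of $\kappa^{1/4}/6$. In particular, identical robots lose only a constant factor. The worst case is an agile robot crossing a large cumbersome crowd, where its effective acceleration drops to the order of the geometric mean of the two limits. The upper bound uses centrally planned motions, while the lower bound applies to every controller that keeps the certificates.

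## I. INTRODUCTION

A collision-avoidance layer for a robot team should leave the team able to do its job. The safety barrier certificates of [1]–[3] pursue this aim one instant at a time. Each pair of robots must close no faster than its combined brakes allow, and a Quadratic Program (QP) makes the smallest change to the input that enforces the resulting constraints. However, the certificates also exclude harmless motions. A robot may not pass a parked neighbor at high speed, even on a course that misses it. Small changes to the input therefore say little about how long a task will take.

Work on these certificates has largely concerned feasibility and the sharing of responsibility [3]–[6]. For example, large teams have certified states from which a collision cannot be avoided [4]. Completion times of particular barrier controllers are compared by simulation in [7].

Guarantees on completion time come instead from coordinated motion planning. For well-separated disks with a speed limit, Demaine et al. [8] finish within a constant factor of the longest individual trip, and they show that this is impossible for densely packed disks. Constant-factor routing at high density is studied in [9], and lattice plans are smoothed for identical double integrators in [10]. None of these plans is required to respect a braking certificate. Moreover, a lattice plan covers a distance $\ell$ in time proportional to $\ell$, whereas a robot limited only in acceleration needs time proportional to $\sqrt{\ell}$.

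This paper asks how much slower the best certified motion can be than the best collision-free motion. The question is prompted by the heterogeneous certificates of Wang, Ames and Egerstedt [1]. They mix agile and cumbersome robots, and they suggest tuning the barrier gains so that one robot has the priority of an ambulance. For planar rest-to-rest tasks without obstacles, and with a fixed spacing margin at the start and the goal, we show that the worst-case ratio is

$$\Theta\big((\alpha_{\max}/\alpha_{\min})^{1/4}\big),$$

where the $\alpha_i$ are the acceleration limits. The upper bound does not depend on the number of robots, and no choice of gains avoids the lower bound.

The exponent has a simple origin. In time $T$ a cumbersome crowd can open lanes of width about $w=\alpha_{\min}T^2$. In such a lane the certificates allow an agile robot a speed of about $\sqrt{\alpha_{\max}w}$, so it covers a distance of about $\sqrt{\alpha_{\min}\alpha_{\max}}\,T^2$. The main work is to show that nothing worse happens when every robot of a dense team has its own limit and its own destination. We use routing by matchings [11] and digit permutations on meshes [12]. The summation over scales resembles that in self-similar mixing flows [13].

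Section II recalls the certificates and two facts about routing. Section III formulates the problem and proves the lower bound. Section IV shows how to rearrange a dense group quickly without violating any certificate. Section V proves the upper bound, and Section VI lists open questions.

## II. BACKGROUND: BARRIER CERTIFICATES AND ROUTING

Robot $i\in\{1,\dots,N\}$ has position $\mathbf p_i\in\mathbb R^2$ and dynamics

$$\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=\mathbf u_i,\qquad \|\mathbf u_i\|\le\alpha_i ,\tag{1}$$

where $\alpha_i>0$ and the norm is Euclidean. Let $D_s>0$ be the safety distance. For $i\ne j$, write

$$d_{ij}=\|\mathbf p_i-\mathbf p_j\|,\qquad \mathbf e_{ij}=\frac{\mathbf p_i-\mathbf p_j}{d_{ij}},\qquad \Delta\mathbf v_{ij}=\mathbf v_i-\mathbf v_j,$$

$$A_{ij}=\alpha_i+\alpha_j,\qquad R_{ij}=\sqrt{2A_{ij}(d_{ij}-D_s)} .$$

The safe set $\mathcal C$ of [1] consists of the states in which every pair satisfies $d_{ij}\ge D_s$ and

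$$h_{ij}=R_{ij}+\dot d_{ij}\ge0 .\tag{2}$$

In the decentralized Strategy B of [1], robot $i$ applies the admissible input nearest to its nominal input that satisfies, for all $j\neq i$,

$$-\mathbf e_{ij}^T\mathbf u_i\le\frac{\alpha_i}{A_{ij}}\left(\gamma_ih_{ij}^3+\frac{\|\Delta\mathbf v_{ij}\|^2-\dot d_{ij}^2}{d_{ij}}+\frac{A_{ij}\dot d_{ij}}{R_{ij}}\right).\tag{3}$$

Here $\gamma_i>0$ is the gain of robot $i$.

We use two classical results. A *round* on a square array exchanges the contents of some disjoint pairs of side-adjacent entries.

*Fact 1* (König [14]): The edges of a bipartite multigraph of maximum degree at most $m$ can be colored with $m$ colors so that edges with a common endpoint have different colors.

*Fact 2* ([11]): Every permutation of an $n\times n$ array is a product of three permutations, acting within rows, within columns and within rows. It can be carried out in $3n$ rounds.

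## III. THE TIME COST OF HETEROGENEOUS CERTIFICATES

This section defines the quantities to be compared and shows that they can be far apart.

### A. Problem Formulation

A *configuration* assigns a position to each robot. It is $\sigma$-*separated* if all pairwise distances are at least $\sigma$.

*Definition 1*: A *task* consists of the limits $\alpha_i$, a start configuration and a goal configuration. It has *margin* $\varepsilon\in(0,1]$ if both configurations are $(1+\varepsilon)D_s$-separated. A *solution* is a motion obeying (1) that takes the team from rest at the start to rest at the goal. It is *collision-free* if $d_{ij}\ge D_s$ throughout, and *certified* if it stays in $\mathcal C$.

Let $T^*$ and $T_{\mathcal C}$ be the infima of the durations of collision-free and of certified solutions. Both use the same distance $D_s$, and the margin concerns only the two end configurations.

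Let $\ell_i$ be the distance from the start of robot $i$ to its goal, and put

$$\kappa=\frac{\alpha_{\max}}{\alpha_{\min}},\qquad T_0=\max_i2\sqrt{\frac{\ell_i}{\alpha_i}},\qquad T_1=2\sqrt{\frac{\ell_{\max}}{\alpha_{\min}}} .$$

Thus $T_0$ is the optimal time if collisions are ignored, and $T_1$ is the time the most cumbersome robot would need for the longest trip. Directly from the definitions,

$$T_0\le T^*\le T_{\mathcal C},\qquad T_0\le T_1\le\sqrt\kappa\,T_0 .\tag{4}$$

Slowing a motion down uniformly preserves (2). Hence replacing the norm in (1) by the $\infty$-norm used in the QPs of [1] changes $T^*$ and $T_{\mathcal C}$ by a factor of at most $2^{1/4}$. No speed limit is imposed, except in a remark in Section V-A.

### B. An Agile Robot in a Cumbersome Crowd

Let $\kappa\ge1$, $L\ge9\sqrt\kappa$ and $D_s\le1/4$. In the *ambulance task*, a robot with limit $1$ stands at every point of $(\frac12,\frac12)+\mathbb Z^2$ within distance $2L$ of the origin, and its goal is its start. One more robot, the ambulance, has limit $\kappa$ and must go from $(0,0)$ to $(L,0)$. This task has margin $1$. For $L=9\sqrt\kappa$ it has at most $1200\kappa$ robots.

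**Theorem III.1.** *The ambulance task satisfies*

$$T_{\mathcal C}\ \ge\ \tfrac16\sqrt{T_0T_1}\ =\ \tfrac16\,\kappa^{1/4}\,T^* .$$

*Proof.* The horizontal axis is at distance at least $1/2$ from the crowd. The ambulance can therefore drive straight while the crowd stands still, and $T^*=T_0=2\sqrt{L/\kappa}$. Also $T_1=2\sqrt L$. Put $T=\frac16\sqrt{T_0T_1}$, so that $T^2=L/(9\sqrt\kappa)\ge1$. Suppose that a certified solution has duration at most $T$.

A crowd robot has speed at most $\min(t,T-t)\le T/2$ at time $t$, so it stays within $T^2/4$ of its start. Since $1/\sqrt2+T^2/4\le T^2$, every point within $2L-1$ of the origin is always within $T^2$ of some crowd robot.

Consider a time at which the ambulance has position $\mathbf p$ with $\|\mathbf p\|\le L$ and velocity $\mathbf v\neq0$. The point $\mathbf p+2T^2\mathbf v/\|\mathbf v\|$ has norm at most $L+2L/9\le2L-1$, so some crowd robot is within $T^2$ of it. That robot is at distance at most $3T^2$ from the ambulance, in a direction within $30^\circ$ of $\mathbf v$. For this pair, (2) gives

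$$\frac{\sqrt3}{2}\|\mathbf v\|-\frac T2\le\sqrt{6(\kappa+1)}\;T\le\sqrt{12\kappa}\;T .$$

Hence $\|\mathbf v\|\le5\sqrt\kappa\,T$ until the ambulance first reaches distance $L$ from the origin. It follows that $L\le5\sqrt\kappa\,T^2=5L/9$, a contradiction. ∎

The proof uses only membership in $\mathcal C$. It therefore covers all gains, nominal controllers and divisions of responsibility that keep the team in $\mathcal C$.

Reshaping the barrier does not help either. Consider $\varphi(d_{ij})+\dot d_{ij}$, where $\varphi\geq 0$ is continuous, differentiable for $d>D_s$, and $\varphi(D_s)=0$. At a head-on state on its zero level, its derivative is at most $A_{ij}-\varphi\varphi'$. If it is a control barrier function under (1), then $\varphi\varphi'\le A_{ij}$, and integration gives $\varphi\le R_{ij}$. Its safe set is then contained in $\mathcal C$.

## IV. CERTIFIED REARRANGEMENT OF DENSE GROUPS

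This section shows that the robots in a square of side $w$ can be rearranged arbitrarily in time $O(\sqrt w)$, the order of time that one robot needs to cross the square.

From now on, $\varepsilon$ is fixed and constants in $O(\cdot)$ depend only on $\varepsilon$. We choose the unit of length and a number $\lambda>1$ by

$$(1+\varepsilon/2)D_s=1,\qquad \lambda^3=(1+\varepsilon)D_s\le4/3 .$$

Start and goal configurations are then $\lambda^3$-separated.

### A. Coherent Motions

It is convenient to design motions first and to choose their time scale afterwards.

*Definition 2*: A motion from rest to rest is *coherent* if, for all $i\ne j$ and throughout the motion,

$$d_{ij}\ge1,\qquad\|\ddot{\mathbf p}_i\|\le1,\qquad\|\Delta\mathbf v_{ij}\|^2\le d_{ij}.$$

Coherence is preserved by concatenation, time reversal, slowing down and deletion of robots.

**Lemma IV.1.** *Suppose that every robot that moves in a coherent motion of duration $\tau$ has $\alpha_i\ge a$. Then the motion can be rescaled to duration $O(\tau/\sqrt a)$ so that it obeys (1) and stays in $\mathcal C$. The rescaled motion also satisfies (3), provided that*

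$$\gamma_i\ge8\,(\alpha_i\varepsilon^3D_s^3)^{-1/2}\quad\text{for all }i.\tag{5}$$

*Proof.* Put $\eta=(1-D_s)/2$ and use the trajectories $\mathbf p_i(\sqrt{\eta a}\,t)$. Then $\|\mathbf u_i\|\le\alpha_i/2$. Since $d_{ij}\ge1$, we have $(1-D_s)d_{ij}\le d_{ij}-D_s$. If $i$ or $j$ moves, then $a\le A_{ij}$, and so

$$\|\Delta\mathbf v_{ij}\|^2\le\eta a\,d_{ij}\le\tfrac12A_{ij}(d_{ij}-D_s)=R_{ij}^2/4 .$$

If neither moves, then $\Delta\mathbf v_{ij}=0$. In both cases $|\dot d_{ij}|\le R_{ij}/2$ and $h_{ij}\ge R_{ij}/2$.

Next, $R_{ij}^2\ge2A_{ij}(1-D_s)=A_{ij}\varepsilon D_s$, so (5) gives $\gamma_ih_{ij}^3\ge A_{ij}$. The right side of (3) is therefore at least $\alpha_i/2\geq\|\mathbf u_i\|$. ∎

**Lemma IV.2.**

*(a) Let $\|\boldsymbol\xi_i\|\le r$ for all $i$. Suppose that the configurations $\mathbf p_i+s\boldsymbol\xi_i$, $0\le s\le1$, have distances $d_{ij}(s)\ge\max\{1,\,d_{ij}(0)/K\}$. Then they can be traversed coherently in time $4\sqrt{(1+K)r}$.*

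*(b) Suppose that several groups each perform a coherent motion of duration at most $\tau$, that every robot's path has diameter at most $r$, and that robots in different groups stay at least $G\ge1$ apart. Then the combined motion, slowed to duration $\tau\sqrt{1+8r/G}$, is coherent.*

*Proof.* (a) Put $k=1/(4r(1+K))$. Let $\ddot s=k$ until $s=1/2$ and $\ddot s=-k$ afterwards. This takes time $2/\sqrt k$, the accelerations are at most $kr\le 1$, and $\dot s^2\le2ks$. The triangle inequality gives

$$s\|\boldsymbol\xi_i-\boldsymbol\xi_j\|\le d_{ij}(s)+d_{ij}(0)\le(1+K)d_{ij}(s).$$

Thus $\|\Delta\mathbf v_{ij}\|^2\le2k\cdot2r\cdot(1+K)d_{ij}(s)=d_{ij}(s)$.

(b) A robot with velocity $\mathbf v$ and acceleration at most $1$ advances at least $\|\mathbf v\|^2/2$ in the direction of $\mathbf v$ before it can stop. Hence $\|\mathbf v\|^2\le2r$. Robots in different groups therefore satisfy $\|\Delta\mathbf v_{ij}\|^2\le8r\le(8r/G)d_{ij}$ before the slowdown. ∎

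We use two instances of (a) repeatedly.

1. *Translation.* Suppose that rigid, $1$-separated groups are translated by at most $r$ and stay at least $G\ge1$ apart. Then $K=1+2r/G$ works.
2. *Contraction.* Tile the plane by a square grid, and contract the contents of each square about its center by a factor $\mu<1$. If the configuration is $1/\mu$-separated, then $K=1/\mu$ works. Indeed, at an intermediate factor $\mu'$ a relative position is $\mu'\Delta\mathbf p+(1-\mu')\Delta\mathbf c$, where $\Delta\mathbf c$ is the difference of the two centers. Each coordinate of $\Delta\mathbf c$ is zero or has the sign of that coordinate of $\Delta\mathbf p$.

### B. Sorting with Free Room

Permuting the rows of an array independently at high speed would give nearby robots very different velocities. The next proof avoids this by first folding each row into a compact block.

**Lemma IV.3.** *There is an absolute constant $C_0\ge1$ with the following property. Any two $1$-separated configurations of the same robots in a square of side $r\ge1$ are joined by a coherent motion of duration $O(\sqrt r)$ inside the concentric square of side $C_0r$.*

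*Proof.* Dilate each configuration by the factor $16$ about the center of the square. Then move every robot to a nearest point of $4\mathbb Z^2$. Lemma IV.2(a) applies to these steps with $K=1$ and $K=2$.

Both configurations now lie in one $n\times n$ array of lattice sites, where $n=2^k=O(r)$ and $k$ is even. Fill the empty sites with dummy robots. It remains to realize an arbitrary permutation of the array in time $O(\sqrt n)$, within its footprint of side $4n$.

*Rounds of blocks.* Divide the array into blocks of $m\times m$ sites, each with a footprint of side $4m$. A round that exchanges adjacent blocks by translation can be performed in time $O(\sqrt m)$, as follows.

Contract every block by the factor $1/4$, so that its robots lie in a square of side $m$. In each pair, shift the two blocks sideways by $m$ in opposite directions, move them past each other by $4m$, and shift them back. During these translations, different blocks stay at least $m$ apart. Finally, expand all blocks by a reversed contraction.

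*Permutations of digits.* Address a site by $2k$ binary digits, obtained by interleaving the digits of its two array coordinates, least significant first. Consider the map that exchanges digits $j$ and $j+1$ of every address, and let $m=2^{\lfloor(j-1)/2\rfloor}$. This map translates $m\times m$ blocks, and it permutes them within disjoint $2\times2$ or $4\times4$ arrays of blocks. By Fact 2 it takes at most $12$ rounds of blocks, and hence time $O(2^{j/4})$.

To realize any permutation of the digits, bring the required digit to position $2k$ by adjacent exchanges, then fill position $2k-1$, and so on. The total time is

$$\sum_{J\le2k}\ \sum_{j<J}O(2^{j/4})=O(2^{k/2})=O(\sqrt n).$$

*Arbitrary permutations.* By Fact 2 and symmetry, it suffices to treat a permutation within rows. Move the $k$ digits that vary along a row to positions $1,\dots,k$. Each row becomes a block of $\sqrt n\times\sqrt n$ sites. By Fact 2, all these blocks can be permuted internally, at the same time, in $3\sqrt n$ rounds with $m=1$. Then undo the permutation of digits. Each of the three steps takes time $O(\sqrt n)$. ∎

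### C. Sorting in Place

A dense team has no room to dilate. The margin, however, provides enough room to sort a small fixed fraction of it at a time. Tile the plane by half-open squares of side $w$, called *cells*.

**Lemma IV.4.** *Let $w$ exceed a constant depending only on $\varepsilon$. Consider two $\lambda^2$-separated configurations such that each robot lies in the same cell in both. They are joined by a coherent motion of duration $O(\sqrt w)$.*

*Proof.* In both configurations, contract every cell by the factor $1/\lambda$. The robots of a cell are now $\lambda$-separated and lie in a square $Q$ of side $w/\lambda$. Neighboring squares are $g=(1-1/\lambda)w$ apart. By Lemma IV.2(b), it suffices to treat one square while keeping its robots within $g/4$ of it. In this proof, distances to squares and rectangles are measured in the $\infty$-norm.

Put $C_1=C_0+1$ and $q=\lceil4C_1/(\lambda-1)\rceil$. Cut $Q$ into $q^2$ half-open tiles of side $r=w/(\lambda q)$. Then $C_1r\le g/4$.

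*Window operations.* Let $W$ be one tile or the union of two side-adjacent tiles. Consider two $1$-separated configurations in $Q$ that have the same robots in $W$ and agree on all other robots. We join them in time $O(\sqrt w)$.

The four lines bounding $W$ cut the plane into nine regions. Translate each outer region by $C_1r(\sigma_1,\sigma_2)$, where the signs $\sigma_1,\sigma_2\in\{-1,0,1\}$ record its position relative to $W$. No distance decreases, so Lemma IV.2(a) applies. Next apply Lemma IV.3 to the robots of $W$, using the square of side $2r$ concentric with $W$. They stay within $C_0r$ of its center, and hence at least $r$ from all other robots, so Lemma IV.2(b) applies. Finally, translate the outer regions back. No robot gets farther than $C_1r$ from $Q$.

*A bounded number of operations suffices.* Let $m$ be the largest size of a $\lambda$-separated subset of a closed tile. Contract such a subset by $1/\lambda$ about the center of the tile. This gives $m$ *slots* in each tile. They are $1$-separated, and for large $w$ they are at distance at least $1$ from the boundary of the tile. In either configuration we can therefore move the robots onto slots, one tile at a time, by $q^2$ window operations.

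Fill the unused slots with dummies. It remains to realize a permutation of the slots. Order the tiles $W_1,\dots,W_{q^2}$ so that consecutive tiles share a side. For $J=q^2,q^2-1,\dots,2$, make the following sweep. For $t=1,\dots,J-1$, rearrange $W_t\cup W_{t+1}$ so that all of its robots destined for $W_J$ lie in $W_{t+1}$. There are at most $m$ such robots, and the last operation of the sweep can put them in their correct slots. One more operation corrects $W_1$. In total there are $O(q^4)=O(1)$ window operations. ∎

## V. CERTIFIED MOTION WITH DIFFERENT ACCELERATION LIMITS

Lemma IV.4 may move every robot, so it must run at the pace of the most cumbersome one. We use it only a bounded number of times, to clear roads. Long trips then take place on those roads at the pace of the robots making them.

### A. A Geometric-Mean Bound

**Theorem V.1.** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ such that every task with margin $\varepsilon$ has a certified solution of duration at most*

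$$C_\varepsilon\left(\sqrt{T_0T_1}+\sqrt{D_s/\alpha_{\min}}\right).\tag{6}$$

*If the gains satisfy (5), this solution satisfies (3). The decentralized QPs then leave its inputs unchanged.*

*Proof.* Let $w\ge w_0$, where $w_0$ is a sufficiently large constant depending only on $\varepsilon$. We fix $w$ in Step 5.

*Step 1: Layout of a cell.* Define $r$ by $10C_0r=(1-1/\lambda)w/2$, so that $w/r$ is a constant. Let $m=(\lfloor r/2\rfloor+1)^2\ge r^2/4$. A closed square of side $r$ contains $m$ places that are $2$-separated. Let $n=O(w^2)$ be the largest size of a $\lambda^3$-separated subset of a closed cell.

Equip the cell $[0,w)^2$, and by translation every cell, with three sets of places:

- The *carrier* consists of $m$ such places in $[0,r]^2$.
- The *depot* consists of $m$ such places in $[2r,3r]^2$.
- The *lot* has $n+m$ places. Of these, $n$ are obtained by contracting a largest $\lambda^3$-separated set by $1/\lambda$ about the center of the cell. The other $m$ are $2$-separated places in $[5C_0r,(5C_0+1)r]^2$.

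All places together form a $\lambda^2$-separated set. Every place in a lot is at distance at least $5C_0r$ from the lines of the cell grid.

*Step 2: Two operations.* Each of the following is a coherent motion of duration $O(\sqrt w)$.

*Loading* redistributes the robots of each cell's carrier and depot arbitrarily among those places, while the lots stay at rest. To perform it, apply Lemma IV.3 to $[0,3r]^2$ and its translates. The moving robots stay within $3C_0r$ of their grid vertex in each coordinate. They are thus at least $r$ from the lots and from the other groups, and Lemma IV.2(b) applies.

An *exchange* acts on disjoint pairs of side-adjacent cells. It redistributes the robots of the two carriers in each pair arbitrarily, while depots and lots stay at rest. For the carriers at $(0,0)$ and $(w,0)$, translate them horizontally to

$$[w/2-r,\,w/2]\times[0,r]\quad\text{and}\quad[w/2+r,\,w/2+2r]\times[0,r].$$

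Apply Lemma IV.3 to the square of side $3r$ centered at $(w/2+r/2,\,r/2)$, and translate the carriers back. Vertical pairs are treated symmetrically.

The carriers pass the depots at distance at least $r$. The sorting stays within $2C_0r\le w/10$ of the midpoint of the grid edge in each coordinate. Different groups therefore remain at least $r$ apart, and Lemma IV.2 applies to all pairs at once.

*Step 3: Transport between depots.* Consider a set of robots standing in depots, each with a destination cell. Suppose that at most $m$ of them leave any cell, that at most $m$ go to any cell, and that none must travel more than $K$ cells in either coordinate, where $K$ is a positive integer. Provided the depots have room for the arrivals, we deliver the set using $8$ loadings and $O(K)$ exchanges. Only robots of this set move during the exchanges.

Consider the four partitions of the cell grid into $2K\times2K$ arrays, with offsets in $\{0,K\}^2$. For each robot, one of these partitions has its origin and its destination in the same array. Split the set accordingly, and treat the four parts in turn.

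For one part, form the bipartite multigraph of origin and destination cells, with one edge for each robot. Color it with $m$ colors by Fact 1, and load each robot of color $c$ into place $c$ of its carrier. Within each array, a color defines a partial permutation of the cells. Extend it to a permutation, and route it in $6K$ rounds by Fact 2.

The edges of the cell adjacency graph split into four fixed matchings, according to direction and parity. Four exchanges therefore perform one round for all colors and all arrays simultaneously. After at most $24K$ exchanges, a second loading puts the robots into their destination depots.

*Step 4: Batches.* Choose a constant integer $B$ with $n\le Bm/4$, and put $\nu=\lceil n/B\rceil$. For large $w_0$ we have $\nu\le m/2$ and $B\le m/2$.

The bipartite multigraph of start and goal cells of the whole team has maximum degree at most $n$. Split each vertex into at most $\nu$ vertices of degree at most $B$, and apply Fact 1. This divides the team into $B$ batches, each with at most $\nu$ starts and at most $\nu$ goals in any cell. Divide each batch into a *near* group, with $\ell_i\le w$, and a *far* group, with $\ell_i>w$.

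Process the batches in order, one group at a time. For each group, first use Lemma IV.4 to put its robots into the depots of their start cells, and all other robots into the lots of their current cells. Then deliver the group to the depots of its goal cells, as specified in Step 5.

There is always enough room. A depot holds at most $2\nu\le m$ robots. While batch $b$ is processed, a lot holds only undelivered robots from batches $b,\dots,B$ and delivered robots from batches $1,\dots,b$. Their number is at most

$$(B+1)\nu\le n+B+\nu\le n+m .$$

After the last group, Lemma IV.4 takes every robot to its exact goal.

*Step 5: Timing.* Rescale each operation separately by Lemma IV.1. This yields a certified solution, which satisfies (3) under (5).

The $2B+1$ uses of Lemma IV.4 run with $a=\alpha_{\min}$. Each near group is delivered by Step 3 with $K=1$, also with $a=\alpha_{\min}$. Together these take time $O(\sqrt{w/\alpha_{\min}})$.

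A far group is delivered class by class. Class $k\ge1$ consists of its robots with $2^{k-1}w<\ell_i\le2^kw$, and it uses Step 3 with $K=2^k$. By the definition of $T_0$, these robots have

$$\alpha_i\ge4\ell_i/T_0^2\ge2^kw/T_0^2 .$$

Each of the $O(2^k)$ exchanges therefore takes time $O(2^{-k/2}T_0)$. The loadings move only far robots, all of which have $\alpha_i\ge w/T_0^2$, so each loading takes time $O(T_0)$. Class $k$ thus takes time $O(2^{k/2}T_0)$.

Summing over the $k$ with $2^{k-1}w<\ell_{\max}$, and over the $B$ batches, gives a total duration of

$$O\left(\sqrt{w/\alpha_{\min}}+T_0\sqrt{\ell_{\max}/w}\right).$$

Take $w=\max\{w_0,\ T_0\sqrt{\alpha_{\min}\ell_{\max}}\}$. Since $w_0=O(D_s)$, this gives (6). ∎

In the ambulance task, the first term of (6) dominates. Together with Theorem III.1, this gives

$$T_{\mathcal C}=\Theta\left(\sqrt{L\big/\sqrt{\alpha_{\min}\alpha_{\max}}}\right).$$

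Up to a constant, this is the time needed by a lone robot whose limit is the geometric mean of the two limits.

A common speed limit $\beta$ can be respected by adding $O((\ell_{\max}+D_s)/\beta)$ to (6). Indeed, the solution consists of $O(1+\ell_{\max}/w)$ coherent motions, each with duration and speeds $O(\sqrt w)$ before rescaling. Stretching each one to last at least a constant times $w/\beta$ enforces the limit, and $w\le w_0+2\ell_{\max}$ by (4).

**Corollary V.2.** *If all acceleration limits are equal, every task with margin $\varepsilon$ has a certified solution of duration $O(T_0)$, with a constant independent of $N$. Under (5), this solution satisfies (3).*

*Proof.* Here $T_1=T_0$. If $\ell_{\max}>(\lambda^3-1)/2$, then (6) is $O(T_0)$. Otherwise, move all robots along straight lines. Their distances satisfy

$$d_{ij}(s)\ge d_{ij}(0)-2\ell_{\max}\ge d_{ij}(0)/\lambda^3\ge1,$$

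so Lemmas IV.2(a) and IV.1 give duration $O(T_0)$. ∎

### B. The Fourth-Root Law

In a heterogeneous team, the second term of (6) matters when the task is too short for cumbersome robots to move aside. In that case it is enough to slow down an existing solution. The proof uses the argument of Glaeser's inequality for nonnegative functions [15].

**Lemma V.3.** *A collision-free solution of duration $T$ becomes certified when it is slowed down by the factor*

$$S=\sqrt{1+\frac{\alpha_{\max}T^2}{2D_s}} .$$

*Proof.* Let the robots remain at rest after time $T$. Since they start and end at rest, $\|\Delta\mathbf v_{ij}\|\le A_{ij}T/2$. The function $f=d_{ij}-D_s$ is nonnegative, and almost everywhere

$$\ddot f\le A_{ij}+\frac{\|\Delta\mathbf v_{ij}\|^2}{d_{ij}}\le A_{ij}\left(1+\frac{A_{ij}T^2}{4D_s}\right)\le A_{ij}S^2=:M .$$

If $\dot f(t)=-c<0$, then

$$0\le f(t+c/M)\le f(t)-\frac{c^2}{2M} .$$

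Hence $c/S\le\sqrt{2A_{ij}f(t)}$, which is (2) for the slowed motion. If $\dot f(t)\ge0$, then (2) holds trivially. ∎

**Theorem V.4.** *For each $\varepsilon\in(0,1]$ there is a constant $C'_\varepsilon$ such that every task with margin $\varepsilon$, for any number of robots and any positive acceleration limits, satisfies*

$$T^*\le T_{\mathcal C}\le C'_\varepsilon\,\kappa^{1/4}\,T^* .$$

*For every $\kappa\ge1$, some such task with at most $1200\kappa$ robots has $T_{\mathcal C}\ge\frac16\kappa^{1/4}T^*>0$.*

*Proof.* Take any collision-free solution, of duration $T$. By (4), we have $\sqrt{T_0T_1}\le\kappa^{1/4}T$.

If $\sqrt{D_s/\alpha_{\min}}\le\kappa^{1/4}T$, then Theorem V.1 gives $T_{\mathcal C}\le2C_\varepsilon\kappa^{1/4}T$.

Otherwise $\alpha_{\max}T^2/D_s<\sqrt\kappa$, and Lemma V.3 gives

$$T_{\mathcal C}\le T\sqrt{1+\sqrt\kappa/2}\le2\kappa^{1/4}T .$$

Taking the infimum over $T$ proves the upper bound. The last assertion is Theorem III.1 with $L=9\sqrt\kappa$. ∎

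The slowed motion in the second case may touch the boundary of $\mathcal C$. We claim the stronger constraint (3) only for the solutions of Theorem V.1 and Corollary V.2.

## VI. CONCLUSION AND FUTURE WORK

For rest-to-rest tasks with a fixed margin in the obstacle-free plane, the worst-case time cost of the pairwise braking certificates is of order $\kappa^{1/4}$. For a fixed range of acceleration limits, this cost stays bounded however large the team is. As the range grows, the loss cannot be removed by changing gains or by reshaping the barrier within the family $\varphi(d_{ij})+\dot d_{ij}$.

The upper bounds describe what the certificates permit. The motions are planned centrally, and their constants are large and have not been optimized. It remains open whether a decentralized nominal controller can attain the same order. Two further questions are the best dependence on $\varepsilon$, and the exact price when the number of robots is much smaller than $\kappa$.

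## REFERENCES

[1] L. Wang, A. Ames, and M. Egerstedt. Safety barrier certificates for heterogeneous multi-robot systems. *American Control Conference*, 2016. arXiv:1609.00651.

[2] U. Borrmann, L. Wang, A. D. Ames, and M. Egerstedt. Control barrier certificates for safe swarm behavior. *IFAC-PapersOnLine*, 48(27), 2015.

[3] L. Wang, A. D. Ames, and M. Egerstedt. Safety barrier certificates for collisions-free multirobot systems. *IEEE Transactions on Robotics*, 33(3), 2017.

[4] P. Wu, S. F. Ghoreishi, N. Bastian, M. Imani, T. Lan, and M. Imani. Ontology-compiled control barrier functions for heterogeneous robot teams. arXiv:2611.20306, 2026.

[5] C. K. Sah and J. Keshavan. Exact feasibility certification and optimal responsibility allocation for multi-robot CBF safety filters. arXiv:2609.14935, 2026.

[6] J. Kim, Y. Zhang, W. Luo, and Y. Lyu. Capability-aware heterogeneous control barrier functions for decentralized multi-robot safe navigation. arXiv:2604.13245, 2026.

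[7] M. Jankovic and M. Santillo. Collision avoidance and liveness of multi-agent systems with CBF-based controllers. arXiv:2012.10261, 2020.

[8] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SIAM Journal on Computing*, 48(6), 2019.

[9] R. Chinta, S. D. Han, and J. Yu. Coordinating the motion of labeled discs with optimality guarantees under extreme density. arXiv:1807.03347, 2018.

[10] J. Li, R. Zhang, and G. Zardini. Real-time kinodynamic multi-agent motion planning. arXiv:2611.29548, 2026.

[11] N. Alon, F. R. K. Chung, and R. L. Graham. Routing permutations on graphs via matchings. *SIAM Journal on Discrete Mathematics*, 7(3), 1994.

[12] D. Nassimi and S. Sahni. An optimal routing algorithm for mesh-connected parallel computers. *Journal of the ACM*, 27(1), 1980.

[13] G. Alberti, G. Crippa, and A. L. Mazzucato. Exponential self-similar mixing by incompressible flows. *Journal of the American Mathematical Society*, 32(2), 2019.

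[14] D. König. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen*, 77, 1916.

[15] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2), 1963.
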